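# Absorption limits the corner singularity of optimal Dirichlet controls: asymptotics and sharp error estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $L^2$ Dirichlet boundary control of $-\Delta y+|y|^{q-1}y=0$, $q>2$, with a bounded target and no control constraints, in a polygon with one reentrant corner of angle $\omega$. Let $q_c=(3\omega-\pi)/(\omega-\pi)$. We prove that a locally optimal control either vanishes at the corner or obeys one of three laws. For $q<q_c$ it has the pole $r^{\pi/\omega-1}$ of the linear theory. For $q=q_c$ this pole is damped by a logarithm, and its coefficient is an explicit constant that depends only on $\omega$. For $q>q_c$ it is weakened to $r^{-2/(q-1)}$, with asymptotic upper and lower bounds that depend only on $\omega$ and $q$. For unbounded solutions satisfying a second order condition, we determine the exact $L^2$ error order of linear finite elements, with vertex quadrature for the nonlinearity, on quasi-uniform nonobtuse meshes. If $q>q_c$, this order is $1/2-2/(q-1)$, which exceeds the order $\pi/\omega-1/2$ of the linear problem.

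**Key words.** Dirichlet control, semilinear elliptic equation, reentrant corner, critical exponent, error estimates

**AMS subject classifications.** 49K20, 49M25, 35J61, 65N15, 65N30

## 1. Introduction

This paper concerns an optimal control problem in which the control is the boundary value of the solution of a semilinear elliptic equation. Casas and Raymond [7] analyzed it in a convex polygon, with pointwise bounds on the control. In that setting the state is bounded, and the growth of the nonlinearity plays no role. We ask what the nonlinearity does when convexity and the bounds are both removed.

The later theory on nonsmooth domains has concentrated on the Laplace equation; see May, Rannacher, and Vexler [15] and Pfefferer and Vexler [17] for convex domains. The works closest to ours are those of Apel, Mateos, Pfefferer, and Rösch [3], [4]. At a reentrant corner with singular exponent $\lambda=\pi/\omega$, they show that the unconstrained optimal control has in general a pole $r^{\lambda-1}$. On quasi-uniform meshes they prove every order of convergence below $\lambda-1/2$, and the pole excludes any order above it. Casas and Wachsmuth [8] removed the bounds from semilinear problems with distributed or Neumann controls, and found bounded solutions. We know of no description of unbounded optimal Dirichlet controls for a semilinear equation.

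The new feature is a feedback. A large control creates a large potential $q|y|^{q-1}$ in the adjoint equation. That potential depresses the adjoint state, whose normal derivative is the control. We show that above a critical power $q_c$ this feedback holds the potential at the size $r^{-2}$, whatever the target and the Tikhonov parameter. The singular exponent of the control then no longer depends on the angle, and the semilinear problem is approximated at a *higher* order than the linear one.

Critical exponents and logarithmic corrections are familiar for singular solutions of the state equation alone; see Véron [18], Fabbri and Véron [10], and the recent study of planar corners [12]. Here the boundary values are unknown and the adjoint state may change sign. We use the Keller–Osserman estimate [13], [16], Ancona's boundary Harnack principle [2], and the monotonicity formula of Alt, Caffarelli, and Friedman [1]. The error estimate is proved by contradiction, an idea taken from [7].

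Two limitations should be noted. For $q>q_c$ we prove two-sided bounds, but we do not know whether $r^{2/(q-1)}\bar u$ has a limit. Also, our scheme differs from that of [7] in using vertex quadrature for the nonlinear term.

Sections 2 and 3 contain the problem and its optimality system. The corner behavior is established in Theorem 4.1. Sections 5–7 treat the discretization, the main result being Theorem 7.1. Section 8 verifies the hypotheses for a class of data.

## 2. The control problem

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon with boundary $\Gamma$. All its angles are less than $\pi$, except for an angle $\omega\in(\pi,2\pi)$ at the origin. In polar coordinates, let $K=\{0<\theta<\omega\}$, $K_\rho=K\cap B_\rho$, and $\Sigma=\partial K\setminus\{0\}$. Fix $R$ with $\Omega\cap B_R=K_R$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(\Omega)$, $\|\cdot\|_\Gamma$ for the norm of $L^2(\Gamma)$, and $\partial_n$ for the *inner* normal derivative.

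Given $y_d\in L^\infty(\Omega)$, $N>0$, and $f(y)=|y|^{q-1}y$ with $q>2$, the problem is

$$\text{(P)}\qquad \min_{u\in L^2(\Gamma)}J(u)=\frac12\|y_u-y_d\|^2+\frac N2\|u\|_\Gamma^2,$$

$$-\Delta y_u+f(y_u)=0\ \text{ in }\Omega,\qquad y_u=u\ \text{ on }\Gamma. \tag{2.1}$$

Local solutions are understood in the sense of $L^2(\Gamma)$. Set

$$\lambda=\frac\pi\omega,\qquad \gamma=\frac2{q-1},\qquad q_c=\frac{3\omega-\pi}{\omega-\pi},\qquad W(\theta)=\frac{\cos((1-\lambda)(\theta-\omega/2))}{\sin(\omega/2)}.$$

Then $1-\lambda<1/2$, and $q>q_c$ if and only if $\gamma<1-\lambda$. The function $r^{\lambda-1}W$ is harmonic in $K$ and equals $r^{\lambda-1}$ on $\Sigma$.

Let $G$ be the solution operator of $-\Delta$ with zero boundary values, and $H$ the harmonic extension. We use the following facts from [3], [11]. The operators $G$, $\partial_nG$, and $H$ preserve order. The operator $H$ is bounded from $L^2(\Gamma)$ to $H^{1/2}(\Omega)\subset L^4(\Omega)$, and $(Hu,F)=\int_\Gamma u\,\partial_nGF$. Moreover,

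$$r^{-\lambda}|GF|+r^{1-\lambda}|\nabla GF|\le C\|F\|_{L^4(\Omega)},\qquad H(r^{\lambda-1})\le Cr^{\lambda-1}. \tag{2.2}$$

We fix $s\in(2,4)$ such that $W^{2,s}$ regularity holds at the convex vertices.

For bounded $u$ we define, as in [7], $y_u=Hu+\zeta_u$, where $\zeta_u\in H_0^1(\Omega)\cap C(\bar\Omega)$ solves $-\Delta\zeta+f(Hu+\zeta)=0$. The function $y_u-y_v-H(u-v)^+$ is at most $\zeta_u-\zeta_v$ and is subharmonic where it is positive. Hence

$$y_u-y_v\le H(u-v)^+,\qquad |y_u-y_v|\le H|u-v|. \tag{2.3}$$

Thus $u\mapsto y_u$ extends to a Lipschitz map from $L^2(\Gamma)$ to $L^4(\Omega)$, and this extension defines the solution of (2.1). If $|u|\le Cr^{\lambda-1}$, truncation and local estimates show that $\Delta y_u=f(y_u)$ in $\Omega$. They also show that, away from the origin, $y_u-Hu$ is of class $W^{2,s}$ and vanishes on $\Gamma$.

**Theorem 2.1.** *Problem* (P) *has a global solution.*

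*Proof.* Let $u_n\rightharpoonup u$ be a minimizing sequence, and let $u_n^k$ be its truncation at $\pm k$. Along a subsequence, $u_n^k\rightharpoonup u^k$ weakly\* for each $k\in\mathbb N$. Since $H$ is compact into $L^2(\Omega)$, we have $y_{u_n^k}\to y_{u^k}$ in $L^2(\Omega)$.

The integrals $\int_\Gamma|u_n-u_n^k|\,\partial_nG1$ tend to zero as $k\to\infty$, uniformly in $n$. By weak lower semicontinuity, so does $\int_\Gamma|u-u^k|\,\partial_nG1$. Now (2.3) gives $y_{u_n}\to y_u$ in $L^1(\Omega)$. The $L^4$ bound gives convergence in $L^2(\Omega)$, so $u$ is optimal. □

## 3. Optimality conditions

For a local solution $\bar u$, put $\bar y=y_{\bar u}$, $V=f'(\bar y)$, and $g=y_d-\bar y$. The function $p$ below is the negative of the adjoint state of [7].

**Theorem 3.1.** *Every local solution satisfies*

$$|\bar u|+|\bar y|\le C_\Omega N^{-1}\big(\|\bar u\|_\Gamma+\|y_d\|_{L^\infty}\big)r^{\lambda-1}. \tag{3.1}$$

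*There is $p\in H^1_0(\Omega)$ with $|p|\le G|g|$ such that*

$$-\Delta p+Vp=g\ \text{ in }\Omega,\qquad N\bar u=\partial_np\ \text{ on }\Gamma. \tag{3.2}$$

*Away from the origin, $p$ is of class $W^{2,s}$ and $\bar y$ is of class $W^{1,s}$.*

*Proof.* Let $b=\partial_nG(H|\bar u|+|y_d|)$. For measurable $\Gamma'\subset\Gamma$ and small $\tau>0$, (2.3) gives

$$0\le J((1-\tau1_{\Gamma'})\bar u)-J(\bar u)\le\tau\int_{\Gamma'}(b|\bar u|-N\bar u^2)+O(\tau^2).$$

Hence $N|\bar u|\le b$, and (3.1) follows from (2.2).

The Lax–Milgram theorem in $\{\phi\in H_0^1:V\phi^2\in L^1\}$ provides $p$. The maximum principle gives $|p|\le G|g|\le Cr^\lambda$. Since $V$ is bounded away from the origin, $p$ has the stated regularity.

Let $v$ be Lipschitz on $\Gamma$ and zero near the origin. The quotients $z_\tau=(y_{\bar u+\tau v}-\bar y)/\tau$ are uniformly bounded. They solve $\Delta z_\tau=V_\tau z_\tau$, where $V_\tau\to V$ uniformly away from the origin. Let $z$ be a weak\* limit as $\tau\downarrow0$, and let $\xi_\varepsilon$ be a standard cutoff equal to $0$ in $B_\varepsilon$ and to $1$ outside $B_{2\varepsilon}$. Green's formula yields, for small $\varepsilon$,

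$$\int_\Omega z\,(\xi_\varepsilon g-2\nabla\xi_\varepsilon\cdot\nabla p-p\Delta\xi_\varepsilon)=\int_\Gamma v\,\partial_np .$$

The expression in parentheses tends to $g$ in $L^1(\Omega)$. Optimality now gives $\int_\Gamma(N\bar u-\partial_np)v\ge0$. Replacing $v$ by $-v$ proves (3.2). The regularity of $\bar y$ follows as in [7, Theorem 3.4]. □

## 4. Behavior at the reentrant corner

This section is devoted to the following result. Recall that $\bar y=\bar u$ on $\Gamma$ and $W(0)=W(\omega)=1$.

**Theorem 4.1.** *Let $\bar u$ be a local solution of* (P). *Either $|\bar u|\le Cr^{\lambda-1/2}$, or, after replacing $(\bar u,y_d)$ by $(-\bar u,-y_d)$ if necessary, $p>0$ in $\Omega$ near the origin and the following holds as $r\to0$, uniformly in $\theta\in[0,\omega]$.*

(i) *If $q<q_c$, then $r^{1-\lambda}\bar y\to c\,W(\theta)$ for some $c>0$.*

(ii) *If $q=q_c$, then $r^{1-\lambda}|\log r|^{1/(q-1)}\bar y\to\kappa W(\theta)$, where*

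$$\kappa=\Big(\frac{\pi}{q(q-1)I_\omega}\Big)^{1/(q-1)},\qquad I_\omega=\int_0^\omega W^{q-1}\sin^2\lambda\theta\,d\theta .$$

(iii) *If $q>q_c$, then $\kappa_1\le\liminf r^\gamma\bar y\le\limsup r^\gamma\bar y\le\kappa_2$, where $\kappa_1,\kappa_2>0$ depend only on $\omega$ and $q$.*

In the second alternative we call $\bar u$ *singular*. The proof uses three tools.

**(KO)** Let $O$ be open, $\Delta y=f(y)$ in $O\cap B_\delta(x)$, and $y\le m$ on $\partial O\cap B_\delta(x)$, where $m\ge0$. Then $y\le m+C_q\delta^{-\gamma}$ in $O\cap B_{\delta/2}(x)$. This follows by adding $m$ to the Keller–Osserman barrier.

**(PL)** Let $\sigma(\theta)=\cos((2\theta-\omega)/4)$, so that $\sigma\ge\cos(\omega/4)>0$. The function $r^a\sigma$ is superharmonic in $K$ for $|a|\le1/2$. Therefore the origin may be disregarded in the maximum principle for subharmonic functions that are $o(r^{-1/2})$ there.

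**(BH)** Let $B^+_\delta(x)$ denote a half-disc with inner normal $n$, and let $d$ be the distance to its flat side. Suppose $0\le b\le a\,d^{-2}$. Let $P_1,P_2$ be positive solutions of $\Delta P=bP$ in $B^+_{2\delta}(x)$ that vanish continuously on the flat side. Then [2, section 2]

$$\frac{P_1}{P_1(x+\delta n)}\le C_a\frac{P_2}{P_2(x+\delta n)}\quad\text{in }B_\delta^+(x).$$

Take for $P_2$ the solution with boundary values $d/2\delta$. It lies between $(d/2\delta)^m$ and $1$, where $m\ge1$ and $m(m-1)=a$. Hence also $P_1\le C_aP_1(x+\delta n)$ in $B^+_\delta(x)$.

Let $\Lambda$ be any number with $N\ge1/\Lambda$ and $|g|\le\Lambda r^{\lambda-1}$. Define

$$M(\rho)=\max_{\bar\Omega\cap\bar B_\rho}|p|,\qquad A(\rho)=\frac{M(\rho)}{N\rho^{1-\gamma}},\qquad \beta=\lambda+\frac12\in(1,2\lambda).$$

By (2.2), $M(\rho)\le C_\Omega\Lambda\rho^\lambda$. Since $-\Delta|p|\le|g|$, a barrier in a half-disc and (KO) give, for $r<R/4$,

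$$N|\bar u|\le C\Big(\frac{M(2r)}r+\Lambda r^\lambda\Big),\qquad r^\gamma|\bar y|\le C\Big(1+\sup_{\rho\le4r}A(\rho)+\Lambda^2r^{\lambda+\gamma}\Big), \tag{4.1}$$

with $C=C(\omega,q)$. When $M(\rho)>0$, we rescale:

$$y^\rho(x)=\rho^\gamma\bar y(\rho x),\qquad p^\rho(x)=\frac{p(\rho x)}{M(\rho)},\qquad g^\rho(x)=\frac{\rho^2g(\rho x)}{M(\rho)}.$$

In $K_{R/\rho}$ these functions satisfy

$$\Delta y^\rho=f(y^\rho),\qquad -\Delta p^\rho+f'(y^\rho)p^\rho=g^\rho,\qquad p^\rho=0\ \text{ and }\ y^\rho=A(\rho)\partial_np^\rho\ \text{ on }\Sigma, \tag{4.2}$$

$$|g^\rho|\le\Lambda\rho^{1+\lambda}M(\rho)^{-1}r^{\lambda-1},\qquad A(\rho)|g^\rho|\le\Lambda^2\rho^{\lambda+\gamma}r^{\lambda-1}. \tag{4.3}$$

Consider a sequence of local solutions, for which all data except $\omega$ and $q$ may vary, and radii with $R_k/\rho_k\to\infty$. Write $y_k,p_k,g_k,A_k$ for the rescaled quantities. We call the sequence *admissible* if

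$$(1+A_k)|g_k|\le o(1)\,r^{\lambda-1},\qquad \limsup_k\,\sup_{K_t}|p_k|\le Ct^\beta\quad\forall t\ge1. \tag{4.4}$$

**Lemma 4.2.** *Every admissible sequence has a subsequence such that $y_k\to\tilde y$ locally uniformly in $K$ and $p_k\to\tilde p$ locally uniformly in $\bar K$. The limits satisfy $\Delta\tilde y=f(\tilde y)$ and $\Delta\tilde p=f'(\tilde y)\tilde p$, and $\tilde p$ has a strict sign in $K$.*

*If $A_k\to\tilde A<\infty$, then $y_k$ and $\nabla p_k$ converge locally uniformly in $\bar K\setminus\{0\}$. In this case $\tilde y=\tilde A\partial_n\tilde p$ and $\partial_n\tilde p\ne0$ on $\Sigma$.*

*Proof.* By (KO), $f'(y_k)\le C\operatorname{dist}(\cdot,\partial K)^{-2}$ on bounded sets for large $k$. This gives interior compactness. In $K_{2t}$ we have $|p_k|\le C_tw$, where $-\Delta w=r^{\lambda-1}$ and $w=(r/t-1)^+$ on $\partial K_{2t}$. This gives equicontinuity at $\partial K$. In particular, $\sup_{K_1}|\tilde p|=1$.

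Map $K$ onto a slit plane by $z\mapsto z^{2\lambda}$. The parts $\tilde p^\pm$ become continuous subharmonic functions $v_\pm$ in $\mathbb R^2$. They satisfy $v_+v_-=0$ and $v_\pm(0)=0$, and their growth has order at most $\beta/2\lambda<1$. By [1], the quantity

$$t^{-4}\int_{B_t}|\nabla v_+|^2\int_{B_t}|\nabla v_-|^2$$

is nondecreasing in $t$. By Caccioppoli's inequality it tends to zero at infinity. So one of $v_\pm$ vanishes identically, and the strong maximum principle gives the strict sign.

If $A_k$ is bounded, then $y_k=A_k\partial_np_k$ is locally bounded on $\Sigma$, as in (4.1). By (KO), $y_k$ is locally bounded in $\bar K\setminus\{0\}$. Boundary estimates, first for $p_k$ and then for $y_k$, and Hopf's lemma finish the proof. □

**Lemma 4.3.** *Let $q>q_c$. No admissible sequence with $A_k\to\infty$ satisfies* (4.4) *with $t$ in place of $t^\beta$.*

*Proof.* Suppose one does. We may assume $\tilde p>0$.

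*Step 1: $y_k\to+\infty$ locally uniformly on $\Sigma$.* Fix a small half-disc $D=B^+_{4\delta_0}(x_0)$ with $x_0\in\Sigma$. Let $P_k^\pm$ solve $\Delta P=f'(y_k)P$ in $D$, with boundary values $p_k^\pm$. Then

$$|p_k-P_k^++P_k^-|\le C\|g_k\|_{L^\infty(D)}\operatorname{dist}(\cdot,\partial D).$$

Also, $P_k^-\to0$ and $P_k^+\to\tilde p$ uniformly. By (BH), $P_k^-\le P_k^+/2$ in $B^+_{2\delta_0}(x_0)$ for large $k$. Thus $\Pi_k=A_k(P_k^+-P_k^-)$ is a positive solution there, and it tends to infinity locally uniformly in $D$. By (4.4), $y_k-\partial_n\Pi_k\to0$ uniformly on the flat side.

Let $x\in\Sigma$ with $|x-x_0|\le\delta_0$. For fixed $k$ we have $\Pi_k(x+\delta n)=O(\delta)$ as $\delta\to0$. Hence, for large $k$, there is $\delta=\delta_k(x)<\delta_0/2$ such that

$$\Pi_k(x+\delta n)=\delta^{1-\gamma}.$$

Necessarily $\delta_k\to0$ uniformly in $x$.

By (BH), $\Pi_k\le C\delta^{1-\gamma}$ in $B^+_\delta(x)$. Since $\Pi_k$ is subharmonic, $|y_k|\le C\delta^{-\gamma}$ on the flat side of $B^+_{\delta/2}(x)$. Then (KO) gives $f'(y_k)\le C\delta^{-2}$ in $B^+_{\delta/4}(x)$. Harnack's inequality and Hopf's lemma at the scale $\delta$ yield $\partial_n\Pi_k(x)\ge c\delta^{-\gamma}$, with $c$ independent of $k$ and $x$. This proves the claim.

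*Step 2: a lower bound for the potential.* Put $\underline y=(\gamma(\gamma+1)/4)^{\gamma/2}(r\sigma)^{-\gamma}$. Using $\sigma''=-\sigma/4$ and $\sigma'^2=(1-\sigma^2)/4$, we find

$$\Delta\underline y=f(\underline y)+\frac{3\gamma^2}{4r^2}\underline y\ge f(\underline y).$$

Fix a small $\varepsilon>0$. For large $k$, Step 1 gives $y_k\ge\underline y$ on $\Sigma\cap\{\varepsilon/2\le r\le2/\varepsilon\}$. Then (KO) gives $y_k\ge-Cr^{-\gamma}$ on the arcs $r=\varepsilon$ and $r=1/\varepsilon$. Between these arcs, the subharmonic function $(\underline y-y_k)^+$ is therefore at most $C(\varepsilon^{1/2-\gamma}r^{-1/2}\sigma+\varepsilon^\gamma)$. Since $\gamma<1/2$, we conclude that $\tilde y\ge\underline y$. Hence

$$f'(\tilde y)\ge\frac{(\gamma+1)(\gamma+2)}{4r^2\sigma^2}.$$

*Step 3: conclusion.* The function $P=(r^{1/2}\sigma)^{\gamma+2}$ satisfies

$$\Delta P=\frac{(\gamma+1)(\gamma+2)}{4r^2\sigma^2}P\le f'(\tilde y)P,\qquad P\ge cr^{1+\gamma/2}.$$

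As $\tilde p=O(r)$ at infinity, comparison in large sectors gives $\tilde p\le\varepsilon P$ for every $\varepsilon>0$. This contradicts $\tilde p>0$. □

**Lemma 4.4.** *The function $A$ is bounded on $(0,R]$ by a constant depending only on $\Omega$, $q$, and $\Lambda$. If $q>q_c$, then $\limsup_{\rho\to0}A(\rho)\le C(\omega,q)$.*

*Proof.* We have $A(\rho)\le C\Lambda^2\rho^{\lambda+\gamma-1}$, which settles the case $q\le q_c$. Let $q>q_c$.

If the first assertion fails, there are solutions with the same $\Omega,\Lambda$ and radii $\rho_k$ such that $A(\rho_k)=\max_{\rho\ge\rho_k}A(\rho)\to\infty$. Then $\rho_k\to0$, and $\sup_{K_t}|p_k|\le t^{1-\gamma}$ for $t\ge1$. By (4.3) the sequence is admissible, contrary to Lemma 4.3.

If the second assertion fails, there are solutions whose upper limits $L_k$ are finite and tend to infinity. Choose $\rho_k<R_k/k$ such that $A(\rho_k)\ge L_k/2$ and $A\le2L_k$ on $(0,k\rho_k)$. Take it also so small that the coefficients of $r^{\lambda-1}$ in (4.3) are below $1/k$. Lemma 4.3 is contradicted again. □

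The next lemma separates the two alternatives of Theorem 4.1.

**Lemma 4.5.** *There is $T=T(\Omega,q,\Lambda)>2$ with the following property. If $M(\rho_0)\ge T\rho_0^\beta$ for some $\rho_0>0$, then*

$$M(\rho')\le T^\beta(\rho'/\rho)^\beta M(\rho)\qquad\text{for }\rho\le\rho_0,\ \rho'\ge\rho. \tag{4.5}$$

*Moreover, there are $r_0,c>0$, depending only on $\Omega,q,\Lambda,\rho_0$, such that for one choice of sign*

$$\pm p\ge cM(r)\sin\lambda\theta,\qquad cM(r)\le\pm Nr\bar u\le M(r)/c\qquad(r\le r_0). \tag{4.6}$$

*Proof.* Let $\Theta(\rho)=\rho^{-\beta}M(\rho)$. Call $\rho$ a *record* if $\Theta(\rho)=\max_{[\rho,\infty)}\Theta$. We claim that, for a suitable $T$, whenever $\rho$ is a record with $\Theta(\rho)\ge T$, there is another record in $[\rho/T,\rho/2]$.

Otherwise there are solutions and records $\rho_k$ with $\Theta(\rho_k)\ge k$ and no record in $[\rho_k/k,\rho_k/2]$. Then $\rho_k\to0$, the sequence is admissible, and $A_k$ is bounded. For $t\in[\rho_k/k,\rho_k]$, the maximum of $\Theta$ on $[t,\infty)$ is attained at a record, hence beyond $\rho_k/2$. Thus $\Theta(t)\le2^\beta\Theta(\rho_k)$, and the limit satisfies $|\tilde p|\le2^\beta r^\beta$ in $K_1$.

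It follows that $\partial_n\tilde p$, and hence $\tilde y$, is bounded on $\Sigma$ near the origin. If $q<q_c$, then $\tilde y=0$ by (3.1). If $q\ge q_c$, then $|\tilde y|\le Cr^{-\gamma}$ by (4.1), and (PL) shows that $\tilde y$ is bounded in $K_1$. In both cases $r\sin\lambda\theta$ is a subsolution of $\Delta P=f'(\tilde y)P$ near the origin. Hopf's lemma and comparison give $|\tilde p|\ge cr\sin\lambda\theta$ there. This is impossible because $\beta>1$, and the claim is proved.

If $\Theta(\rho_0)\ge T$, we obtain records $t_0\ge\rho_0$ and $t_{i+1}\in[t_i/T,t_i/2]$. For $t_{i+1}\le\rho\le t_i$ and $\rho'\ge\rho$,

$$\Theta(\rho)\ge T^{-\beta}\Theta(t_{i+1})\ge T^{-\beta}\Theta(\rho').$$

This is (4.5). In particular, $M(\rho)\ge T^{1-\beta}\rho^\beta$ for $\rho\le\rho_0$. Every sequence of radii tending to zero is therefore admissible, even if the solutions vary with $\Omega,\Lambda,\rho_0$ fixed. Lemmas 4.2 and 4.4 now give (4.6) on each small arc. By continuity, the sign does not depend on the arc. □

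*Proof of Theorem* 4.1. If $M(\rho)<T\rho^\beta$ for all $\rho$, then (4.1) gives the first alternative. Otherwise we may assume that (4.6) holds with the plus sign. We call the limits $(\tilde y,\tilde p,\tilde A)$ along sequences $\rho_k\to0$ *tangent triples*.

*Case $q>q_c$.* By Lemma 4.4 and (4.1), there is $\kappa_2=\kappa_2(\omega,q)$ such that every tangent triple belongs to the following class $\mathcal E$. Its elements solve (4.2) in $K$ with zero source, and

$$\tilde p>0,\qquad \sup_{K_1}\tilde p=1,\qquad 0\le\tilde A\le\kappa_2,\qquad |\tilde y|\le\kappa_2r^{-\gamma}.$$

By Harnack's inequality, (BH), and the estimates used in Lemma 4.2, $\mathcal E$ is compact for the convergence of that lemma. If $\tilde A>0$, then (PL) and the strong maximum principle give $\tilde y>0$ on $\bar K\setminus\{0\}$. If $\tilde A=0$, then (PL) gives $\tilde y=0$. In that case $\tilde p$ is positive and harmonic, so $\tilde p=r^\lambda\sin\lambda\theta$.

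Since $\lambda<1-\gamma$, we can fix $L>1$ with $L^\lambda<L^{1-\gamma}/3$. By compactness there is $\varepsilon_0(\omega,q)>0$ such that $\sup_{K_L}\tilde p\le L^{1-\gamma}/3$ for all elements of $\mathcal E$ with $\tilde A\le\varepsilon_0$. Consequently, for some $\rho_*>0$,

$$\rho\le\rho_*\ \text{ and }\ A(\rho)\le\varepsilon_0\quad\Longrightarrow\quad A(L\rho)\le A(\rho)/2 .$$

If $A(\rho)\le\varepsilon_0$ for arbitrarily small $\rho$, iteration would give $\inf_{[\rho_*,L\rho_*]}A=0$, which is false. So all tangent triples have $\tilde A\ge\varepsilon_0$. By compactness, $\tilde y\ge\kappa_1(\omega,q)>0$ on the closed unit arc. This proves (iii).

*Case $q\le q_c$.* With $\rho=e^{-t}$, define

$$\mu(t)=\frac{2\lambda\rho^{-\lambda}}{N\omega}\int_0^\omega p(\rho,\theta)\sin\lambda\theta\,d\theta,\qquad F(t)=\frac{2\lambda\rho^{2-\lambda}}{N\omega}\int_0^\omega (Vp)(\rho,\theta)\sin\lambda\theta\,d\theta\ge0 .$$

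By (4.6), $\mu$ is comparable to $\rho^{-\lambda}M(\rho)$. Thus $ce^{-t/2}\le\mu(t)\le C$, and $\mu(t+\tau)\le Ce^{\lambda\tau}\mu(t)$ for $\tau\ge0$. Equation (3.2) gives $\mu''-2\lambda\mu'=F+O(e^{-t})$. Since $\mu$ and $F$ are bounded,

$$\mu'(t)=-\int_0^\infty e^{-2\lambda\tau}F(t+\tau)\,d\tau+O(e^{-t}). \tag{4.7}$$

If $q<q_c$, then $r^2V\le Cr^\varepsilon$ for some $\varepsilon\in(0,1/2)$. Hence $|\mu'|\le Ce^{-\varepsilon t}\mu$, and $\mu$ has a positive limit.

If $q=q_c$, integration of (4.7) shows that $F$ is integrable at infinity. Every tangent triple therefore satisfies $\tilde Af'(\tilde y)\tilde p=0$. Since $\tilde y=\tilde A\partial_n\tilde p$ on $\Sigma$, this forces $\tilde A=0$. Hence $\mu\to0$.

In both cases the only tangent triple is $(0,r^\lambda\sin\lambda\theta,0)$. It follows that $\mu(t+\tau)/\mu(t)\to1$ locally uniformly in $\tau$, and that on the arc $r=\rho$

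$$p=(1+o(1))\frac N\lambda\mu(t)\rho^\lambda\sin\lambda\theta,\qquad \bar u=(1+o(1))\mu(t)\rho^{\lambda-1}.$$

In particular, $\mu(t')/\mu(t)\le C_\varepsilon e^{\varepsilon|t-t'|}$ for every $\varepsilon>0$ and all large $t,t'$.

Let $Z_\rho(x)=\rho^{1-\lambda}\bar y(\rho x)/\mu(t)$. For small $\varepsilon$, the bound $|Z_\rho|\le C(r^{\lambda-1-\varepsilon}+r^{\lambda-1+\varepsilon})$ holds on $\partial K_{r_0/\rho}\setminus\{0\}$. By (PL) it holds inside as well. Moreover,

$$\Delta Z_\rho=\rho^{2-(q-1)(1-\lambda)}\mu(t)^{q-1}f(Z_\rho)\to0,\qquad Z_\rho\to r^{\lambda-1}\ \text{ on }\Sigma,$$

locally uniformly away from the origin. By (PL), $Z_\rho\to r^{\lambda-1}W$ locally uniformly in $\bar K\setminus\{0\}$. This proves (i).

For $q=q_c$ it gives $F=(1+o(1))(2qI_\omega/\omega)\mu^q$. Then (4.7) becomes $\mu'=-(1+o(1))(qI_\omega/\pi)\mu^q$. Thus $(\mu^{1-q})'\to q(q-1)I_\omega/\pi$, which proves (ii). □

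## 5. Numerical approximation of (P)

In sections 5–7, $\bar u$ is a fixed singular solution, with the sign chosen as in Theorem 4.1. Put $\alpha=\min\{\gamma,1-\lambda\}$, $\ell=6\operatorname{diam}\Omega$, and

$$\Phi(r)=\begin{cases}r^{-\alpha},&q\ne q_c,\\ r^{-\alpha}(\log(\ell/r))^{-\alpha/2},&q=q_c,\end{cases}\qquad \eta=h^{1/2}\Phi(h).$$

Then $\Phi^{q-1}\le Cr^{-2}$, and

$$(\rho'/\rho)^{\alpha/2}\le\Phi(\rho)/\Phi(\rho')\le(\rho'/\rho)^\alpha\qquad(\rho\le\rho'\le\ell/3). \tag{5.1}$$

Let $\Omega_\rho=\Omega\cap\{\rho<r<2\rho\}$. Theorem 4.1, (4.6), and scaled elliptic estimates give

$$|\bar y|+|\nabla p|+|p|/r\le C\Phi,\qquad \|\nabla\bar y\|_{L^s(\Omega_\rho)}+\|D^2p\|_{L^s(\Omega_\rho)}\le C\rho^{2/s-1}\Phi(\rho). \tag{5.2}$$

We decrease $r_0$ so that $p\ge0$ and $\bar y\ge c\Phi$ in $\bar K_{r_0}\setminus\{0\}$.

Let $X$ consist of the functions $\phi\in H_0^1(\Omega)$ for which

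$$\|\phi\|_X=\|r^{1/2}D^2\phi\|+\|r^{-1/2}\nabla\phi\|+\|r^{-3/2}\phi\|<\infty.$$

Since $\lambda>1/2$, Kondrat'ev's theorem [14] gives $\|GF\|_X\le C\|r^{1/2}F\|$. If $0\le b\le Cr^{-2}$, the solution $\phi\in H_0^1$ of $-\Delta\phi+b\phi=F$ satisfies $|\phi|\le G|F|$. Therefore

$$\|\partial_n\phi\|_\Gamma\le C\|\phi\|_X\le C\|r^{1/2}F\|. \tag{5.3}$$

Let $X_0\subset W^{2,s}(\Omega)$ consist of the functions in $H_0^1$ that have a bounded Laplacian and vanish near the origin. If $F$ is bounded, then $\xi_\varepsilon\phi\in X_0$ and $\xi_\varepsilon\phi\to\phi$ in $X$.

By duality, for each $v\in L^2(\Gamma)$ there is a unique $z_v$ with $r^{-1/2}z_v\in L^2(\Omega)$ and

$$(z_v,-\Delta\phi+V\phi)=\int_\Gamma v\,\partial_n\phi\qquad\forall\phi\in X_0. \tag{5.4}$$

It satisfies $|z_v|\le H|v|$. Since $|pf''(\bar y)|\le C/r$, the usual second order condition is meaningful:

$$Q(v)=\int_\Omega(1+pf''(\bar y))z_v^2+N\|v\|_\Gamma^2>0\qquad\forall v\in L^2(\Gamma)\setminus\{0\}. \tag{5.5}$$

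We consider conforming triangulations of mesh size $h$ under two hypotheses.

**(H1)** The triangulations are shape regular and quasi-uniform.

**(H2)** No triangle has an obtuse angle.

Let $Y_h$ be the space of continuous piecewise linear functions, $U_h$ its trace space, and $Y_{h0}=Y_h\cap H_0^1$. Let $\psi_j$ be the basis function of the node $x_j$, $m_j=\int_\Omega\psi_j$, and $I_h$ the nodal interpolation operator. A subscript $j$ denotes a nodal value. Put

$$a(v,w)=(\nabla v,\nabla w),\qquad (v,w)_h=\sum_{x_j\in\Omega}m_jv_jw_j.$$

For $u_h\in U_h$, the discrete state $y_h(u_h)\in Y_h$ is defined by

$$y_h=u_h\ \text{ on }\Gamma,\qquad a(y_h,w_h)+(f(y_h),w_h)_h=0\quad\forall w_h\in Y_{h0}. \tag{5.6}$$

It is the unique minimizer of $\frac12a(w,w)+\frac1{q+1}(|w|^{q+1},1)_h$ among the elements of $Y_h$ with trace $u_h$. The discrete problem is

$$(\mathrm P_h)\qquad\min_{u_h\in U_h}J_h(u_h)=\frac12\|y_h(u_h)-y_d\|^2+\frac N2\|u_h\|_\Gamma^2 .$$

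Let $\hat y_h$ interpolate $\bar y$, with the value $\Phi(h)$ at the origin, and let $\hat u_h$ be its trace. A prime will denote the derivative along $\Gamma$. We have

$$|\hat y_h|\le C\Phi(r+h),\qquad h^{1/2}\|\nabla\hat y_h\|+h\|\hat u_h'\|_\Gamma+\|\bar u-\hat u_h\|_\Gamma+\|r^{-1/2}(\bar y-\hat y_h)\|\le C\eta. \tag{5.7}$$

Indeed, within distance $Ch$ of the origin this follows from $|\bar y|\le C\Phi$. On $\Omega_\rho$ with $\rho\ge Ch$, the $W^{1,s}$ interpolation estimates and (5.2) bound each of the four terms by $Ch^{1/2}\Phi(\rho)$. By (5.1), the dyadic sum is dominated by its first term. Elementwise interpolation also gives

$$\|\nabla(\phi-I_h\phi)\|+\|r^{-1}(\phi-I_h\phi)\|\le Ch^{1/2}\|\phi\|_X\qquad\forall\phi\in X. \tag{5.8}$$

## 6. Numerical analysis of the state and adjoint equations

By (H2), $c_{ij}=-a(\psi_i,\psi_j)\ge0$ for $i\ne j$. Also, $a(w_h,\psi_j)=\sum_{i\ne j}c_{ij}(w_j-w_i)$. We call $w_h$ *subharmonic* if this sum is nonpositive at all interior nodes.

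For such a function, every node $x_j$ is joined to $\Gamma$ by a chain of edges on which $w_h\ge w_j$. Otherwise, summing the inequalities over the component of $x_j$ among the nodes with $w_i\ge w_j$ would give a positive number. In particular, $w_h\le S_h(w_h|_\Gamma)$, where $S_h$ is the discrete harmonic extension (cf. [9]).

We also use the following identity, valid for any continuous $\xi$:

$$\|\nabla I_h(\xi w_h)\|^2=a(w_h,I_h(\xi^2w_h))+\sum_{i<j}c_{ij}w_iw_j(\xi_i-\xi_j)^2. \tag{6.1}$$

Finally, we set $|||w|||=\|\nabla w\|+\|w/(r+h)\|$. The first lemma is a standard duality estimate; compare [5], [6].

**Lemma 6.1.** *There is $\tau>0$ such that, for all $v_h\in U_h$,*

$$h^{1/2}\|\nabla S_hv_h\|+\|r^{-1/2}S_hv_h\|+h^{-\tau}\|S_hv_h-Hv_h\|\le C\|v_h\|_\Gamma .$$

*Proof.* For the first term, compare $S_hv_h$ with the extension of $v_h$ that vanishes at all interior nodes. For $\phi=GF$ we have

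$$(S_hv_h,F)=a(S_hv_h,\phi-I_h\phi)+\int_\Gamma v_h\partial_n\phi.$$

The second bound follows from (5.3) and (5.8). The third follows because the last integral equals $(Hv_h,F)$, and $G$ maps $L^2$ into $H^{3/2+\tau}$ for $\tau<\lambda-1/2$. □

**Lemma 6.2.** *The state $y_h^*=y_h(\hat u_h)$ satisfies*

$$|y_h^*|\le C\Phi(r+h),\qquad |||y_h^*|||\le C\Phi(h),\qquad\|r^{-1/2}(y_h^*-\bar y)\|\le C\eta .$$

*Proof.* The function $I_h|y_h^*|$ is subharmonic, so $|y_h^*|\le C\Phi(h)$. Let $h\le\rho\le R/5$, and let $k\le C\Phi(\rho)$ bound $|\hat u_h|$ at the boundary nodes with $r\ge\rho$. Then $w_h=I_h(|y_h^*|-k)^+$ is subharmonic. Its trace is supported in $\bar B_{2\rho}$ and has norm at most $C\rho^{1/2}\Phi(\rho)$. Lemma 6.1 gives $\|w_h\|_{L^2(K_{5\rho})}\le C\rho\Phi(\rho)$.

Apply (6.1) with $\xi=0$ in $B_{2\rho}$ and $\xi=1$ outside $B_{3\rho}$. We obtain $\|\nabla w_h\|_{L^2(K_{5\rho}\setminus K_{4\rho})}\le C\Phi(\rho)$.

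If $|x_j|\ge5\rho$ and $w_j>0$, the chain from $x_j$ to $\Gamma$ ends in $B_\rho$. It therefore crosses every arc with radius in $(4\rho,5\rho)$, while $w_h$ vanishes at the ends of these arcs. Integrating along the arcs, and then over their radii, gives $w_j\le C\Phi(\rho)$. This proves the first estimate. The second follows from the first and from the minimizing property of $y_h^*$, with $\hat y_h$ as a competitor.

For the third, let $b=(f(y_h^*)-f(\bar y))/(y_h^*-\bar y)$, with $b=0$ where the denominator vanishes. Then $0\le b\le Cr^{-2}$. For bounded $F$, let $\phi\in X$ solve $-\Delta\phi+b\phi=F$, and put $\phi_h=I_h\phi$. The identity $(\bar y,-\Delta\phi)+(f(\bar y),\phi)=\int_\Gamma\bar u\,\partial_n\phi$ extends from $X_0$ to this $\phi$. Hence

$$\begin{aligned}(y_h^*-\bar y,F)={}&\int_\Gamma(\hat u_h-\bar u)\partial_n\phi+a(y_h^*,\phi-\phi_h)+(f(y_h^*),\phi-\phi_h)\\&+\big[(f(y_h^*),\phi_h)-(f(y_h^*),\phi_h)_h\big].\end{aligned}$$

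Since $\|rf(y_h^*)\|\le C\Phi(h)$, the first three terms are at most $C\eta\|\phi\|_X$ in modulus, by (5.3), (5.7), and (5.8). The quadrature error is bounded by

$$Ch\int_\Omega(r+h)^{-2}\big(|\nabla y_h^*||\phi_h|+\Phi(r+h)|\nabla\phi_h|\big)\le C\eta\|\phi\|_X .$$

We conclude by (5.3). □

**Lemma 6.3.** *For $u_h\in U_h$, put $v_h=u_h-\hat u_h$, $e_h=y_h(u_h)-y_h^*$, and $E=\|v_h\|_\Gamma$. Then $|e_h|\le S_hI_h|v_h|$ and*

$$\|r^{-1/2}e_h\|+h^{1/2}|||e_h|||\le CE.$$

*For $\Omega'\Subset\Omega$, $\phi\in X_0$, and small $h$, we also have*

$$\|\nabla e_h\|_{L^2(\Omega')}\le C_{\Omega'}E,\qquad(|\phi|,|e_h|^{q+1})_h\le C_\phi E^2 .$$

*Proof.* At interior nodes, (5.6) gives $e_j\,a(e_h,\psi_j)\le-c\,m_j|e_j|^{q+1}$. So $I_h|e_h|$ is subharmonic. Also, $a(e_h,e_h-v_h^0)\le0$, where $v_h^0$ extends $v_h$ by zero nodal values. These facts, Lemma 6.1, and (6.1) give all the estimates except the last.

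Choose a cutoff $\xi\ge0$ that vanishes near the origin and equals $1$ on $\operatorname{supp}\phi$. Then $\phi_0=\xi G1\in X_0$ and $|\phi|\le C\phi_0$. Since $a(I_he_h^2,\psi_j)\le2e_j\,a(e_h,\psi_j)$,

$$\begin{aligned}c(\phi_0,|e_h|^{q+1})_h&\le-a(I_he_h^2,I_h\phi_0)\\&=(I_he_h^2,\Delta\phi_0)+\int_\Gamma I_hv_h^2\,\partial_n\phi_0+a(I_he_h^2,\phi_0-I_h\phi_0).\end{aligned}$$

The first two terms are $O(E^2)$. By the Hölder and Sobolev inequalities, the last is at most $Ch\|\phi_0\|_{W^{2,s}}\|e_h\|_{H^1}^2\le CE^2$. □

**Lemma 6.4.** *Let $\chi$ be smooth and equal to $1$ near the origin, and let $g_\chi=\chi g-2\nabla\chi\cdot\nabla p-p\Delta\chi$. For all $w_h\in Y_h$,*

$$\Big|a(I_h(\chi p),w_h)+(V\chi p,w_h)_h-(g_\chi,w_h)+N\int_\Gamma\chi\bar uw_h\Big|\le Ch\Phi(h)|||w_h||| .$$

*Proof.* Without interpolation and quadrature, the left-hand side vanishes by Green's formula. Dyadic summation of (5.2) gives $\|\nabla(\chi p-I_h(\chi p))\|\le Ch\Phi(h)$.

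The function $\Psi=V\chi p$, set to zero at the origin, satisfies $|\Psi|\le C\Phi/r$ and $\|\nabla\Psi\|_{L^s(\Omega_\rho)}\le C\rho^{2/s-2}\Phi(\rho)$. We use the first bound and an inverse inequality in $B_{Ch}$, and the second bound elsewhere. This gives

$$|(\Psi-I_h\Psi,w_h)|\le Ch\Phi(h)\|w_h/(r+h)\|.$$

Finally, $|(I_h\Psi,w_h)-(\Psi,w_h)_h|\le Ch\|I_h\Psi\|\|\nabla w_h\|$ and $\|I_h\Psi\|\le C\Phi(h)$. □

## 7. Error estimates

We can now state the second main result.

**Theorem 7.1.** *Let $\bar u$ be a singular local solution of* (P) *satisfying* (5.5), *and assume* (H1) *and* (H2). *There are $\varepsilon,h_0,c,C>0$ such that, for $h<h_0$, every minimizer $\bar u_h$ of $J_h$ in $\{u_h\in U_h:\|u_h-\bar u\|_\Gamma\le\varepsilon\}$ is a local solution of $(\mathrm P_h)$, and*

$$c\eta\le\|\bar u-\bar u_h\|_\Gamma\le C\eta,\qquad\|\bar y-y_h(\bar u_h)\|\le C\eta .$$

*Up to constant factors,*

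$$\eta\asymp\begin{cases}h^{\lambda-1/2},&q<q_c,\\ h^{\lambda-1/2}|\log h|^{-1/(q-1)},&q=q_c,\\ h^{1/2-2/(q-1)},&q>q_c.\end{cases}$$

In particular, the estimates apply to any sequence of global discrete solutions that converges to $\bar u$.

For $q\ge q_c$, the nonlinearity cannot be treated as a small perturbation near the corner. The next lemma uses its sign instead.

**Lemma 7.2.** *Under the hypotheses of Theorem* 7.1, *there is no sequence $h\to0$, $u_h\in U_h$, such that $E=\|u_h-\hat u_h\|_\Gamma\to0$, $\eta/E\to0$, and $J_h(u_h)\le J_h(\hat u_h)$.*

*Proof.* Suppose there is one. We keep the notation of Lemma 6.3, and put $y_h=y_h(u_h)$, $\delta_h=y_h^*-\hat y_h$, and $d_h=e_h+\delta_h$. At interior nodes define

$$\mathcal R(t)=f(\bar y+t)-f(\bar y)-Vt,\qquad \mathcal D=f(y_h)-f(y_h^*)-Ve_h=\mathcal R(d_h)-\mathcal R(\delta_h).$$

Subtracting the two state equations gives

$$a(e_h,w_h)+(Ve_h+\mathcal D,w_h)_h=0\qquad\forall w_h\in Y_{h0}. \tag{7.1}$$

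By Lemma 6.2, $|\mathcal R(\delta_h)|\le C\Phi^{q-2}\delta_h^2$. Therefore

$$(|p|+|\phi|,|\mathcal R(\delta_h)|)_h\le C_\phi\|r^{-1/2}\delta_h\|^2=O(\eta^2)\qquad(\phi\in X_0). \tag{7.2}$$

*Step 1: passage to the limit away from the corner.* We may assume $v_h/E\rightharpoonup v$, with $\|v\|_\Gamma\le1$. By Lemmas 6.1 and 6.3, $e_h/E$ is bounded in $H^1_{\rm loc}$ and dominated by a precompact sequence in $L^2(\Omega)$. So we may assume $e_h/E\to z$ in $L^2(\Omega)$, with $r^{-1/2}z\in L^2(\Omega)$. Also, $\delta_h/E\to0$ in $L^2(\Omega)$.

We regard nodal sums as integrals of step functions on the barycentric dual cells. The step functions of $e_h/E$ and $\delta_h/E$ have the same $L^2$ limits. After extraction, they converge almost everywhere and have a common $L^2$ majorant.

Let $\phi\in X_0$ and let $L$ be large. On $\operatorname{supp}\phi$, both $\bar y$ and $\delta_h$ are bounded. At the nodes where $|d_h|>L$, we thus have $|\mathcal R(d_h)|\le CL^{-1}|e_h|^{q+1}$. By Lemma 6.3, these nodes contribute at most $CE^2/L$ to $(\phi,\mathcal R(d_h))_h$. At the other nodes, $|\mathcal R(d_h)|\le C_Ld_h^2$, and dominated convergence applies. Letting $L\to\infty$ and using (7.2), we get

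$$E^{-2}(\phi,\mathcal D)_h\to\frac12\int_\Omega\phi f''(\bar y)z^2 . \tag{7.3}$$

Now take $w_h=I_h\phi$ in (7.1) and divide by $E$. Since $a(e_h,\phi-I_h\phi)=O(h^{1/2}E)$, the limit is (5.4). Thus $z=z_v$.

*Step 2: expansion of the cost.* By (5.7) and Lemmas 6.2 and 6.3,

$$0\ge J_h(u_h)-J_h(\hat u_h)=\frac12\|e_h\|^2+\frac N2E^2-(g,e_h)+N\int_\Gamma\bar uv_h+O(\eta E).$$

Lemma 6.4 with $\chi=1$, and (7.1) with $w_h=I_hp$, turn this into

$$0\ge\frac12\|e_h\|^2+\frac N2E^2+(p,\mathcal D)_h+O(\eta E). \tag{7.4}$$

*Step 3: the corner.* Let $0\le\chi\le1$ be smooth, supported in $B_{r_0/2}$, and equal to $1$ near the origin. Put $w_h=I_h(-y_h-y_h^*)^+$. Since $f$ is odd and $c_{ij}\ge0$, at interior nodes we have

$$a(w_h,\psi_j)\le-m_j[f(y_j^*+w_j)-f(y_j^*)]. \tag{7.5}$$

At interior nodes in $B_{r_0}$, we claim that

$$\mathcal D\ge\mathcal R(d_h)1_{\{y_h\ge0,\,w_h=0\}}+Vw_h-[f(y_h^*+w_h)-f(y_h^*)]-2|\mathcal R(\delta_h)|, \tag{7.6}$$

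and that the first term on the right is nonnegative. Set

$$k=Vy_h^*-f(y_h^*)=(q-1)f(\bar y)-\mathcal R(\delta_h)\ge-|\mathcal R(\delta_h)|.$$

There are three cases.

- If $w_j>0$, then $\mathcal D=Vw_h-[f(y_h^*+w_h)-f(y_h^*)]+2k$ at $x_j$.
- If $w_j=0$ and $y_j\ge0$, then (7.6) is immediate, and $\mathcal R(d_h)\ge0$ by the convexity of $f$ on $[0,\infty)$.
- If $w_j=0$ and $y_j<0$, then $y_j\in[-y_j^*,0]$. On this interval $\mathcal D$ is a concave function of $y_j$, with endpoint values $2k$ and $k$.

This proves the claim.

Multiply (7.6) by $m_j(\chi p)_j\ge0$ and sum. Fatou's lemma applies to the first term, whose indicator tends to $1$ almost everywhere. For the other terms we use (7.2), (7.5), and Lemma 6.4, noting that $|||w_h|||\le C|||e_h+2y_h^*|||\le Ch^{-1/2}E$. We obtain

$$(\chi p,\mathcal D)_h\ge\frac{E^2}2\int_\Omega\chi pf''(\bar y)z^2+(g_\chi,w_h)-N\int_\Gamma\chi\bar uw_h-o(E^2). \tag{7.7}$$

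At any node in $B_{r_0}$ with $w_j>0$,

$$\zeta_j:=|e_j|+2|\delta_j|\ge w_j+2\hat y_j,\qquad \hat y_j\ge c\Phi(|x_j|+h)\ge c_0>0 .$$

Since $|g_\chi|\le C\Phi$, dominated convergence gives

$$|(g_\chi,w_h)|\le C\sum_{\zeta_j\ge c_0}m_j\zeta_j^2=o(E^2).$$

At boundary nodes in $B_{r_0}$ we have $w_j=(-v_j-2\hat u_j)^+$. Hence $w_j\le|v_j|$ and $8\hat u_jw_j\le v_j^2$. Let $\Gamma_h$ be the union of the boundary edges in $B_{r_0}$ on which $w_h\not\equiv0$. Each of these edges has an endpoint with $|v_j|\ge c_0$, so $|\Gamma_h|\le CE^2\to0$. By (5.7),

$$\int_\Gamma\chi\bar uw_h\le\int_{\Gamma_h}I_h(\hat u_hw_h)+O(\eta E)\le\frac18\int_{\Gamma_h}I_hv_h^2+O(\eta E)\le\frac38\int_{\Gamma_h}v_h^2+O(\eta E).$$

Moreover, $1_{\Gamma\setminus\Gamma_h}v_h/E\rightharpoonup v$. Therefore $\limsup E^{-2}\int_{\Gamma_h}v_h^2\le1-\|v\|_\Gamma^2$.

*Step 4: conclusion.* Insert (7.7), and (7.3) with $\phi=(1-\chi)p$, into (7.4). Dividing by $E^2$ and passing to the limit gives

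$$0\ge\frac12Q(v)+\frac N8\big(1-\|v\|_\Gamma^2\big).$$

By (5.5), the right-hand side is positive, whether or not $v=0$. This is a contradiction. □

*Proof of Theorem* 7.1. By Lemma 7.2, there is $k$ such that $J_h(u_h)>J_h(\hat u_h)$ whenever $h<1/k$ and $k\eta\le\|u_h-\hat u_h\|_\Gamma\le1/k$. Take $\varepsilon=1/(2k)$. For small $h$, the control $\hat u_h$ lies in the ball of the theorem, so $\|\bar u_h-\hat u_h\|_\Gamma<k\eta$. Thus $\bar u_h$ is interior to that ball. The upper bounds follow from (5.7) and Lemmas 6.2 and 6.3.

For the lower bound, parametrize a boundary edge at the origin by $r=h_1t$, $0<t<1$, where $h_1$ is its length. By (5.1), the function $\upsilon(t)=\bar u(h_1t)/\Phi(h_1)$ lies between $ct^{-\alpha/2}$ and $Ct^{-\alpha}$. An affine function within $L^2(0,1)$ distance $1$ of $\upsilon$ is bounded by a constant $C'$ independent of $h$. But $\upsilon\ge C'+1$ on a fixed interval. So the distance from $\upsilon$ to the affine functions is bounded below. Scaling back gives $\|\bar u-u_h\|_\Gamma\ge c\eta$ for every $u_h\in U_h$. □

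## 8. An example

The hypotheses of Theorem 7.1 can be verified directly from the data in the following situation.

**Proposition 8.1.** *Suppose that the coefficient of $r^\lambda\sin\lambda\theta$ in the corner expansion of $Gy_d$ is nonzero. This holds, for instance, if $y_d\ge0$ and $y_d\not\equiv0$. Then, for all sufficiently large $N$, every global solution of* (P) *is singular and satisfies* (5.5).

*Proof.* The assertion about $y_d\ge0$ follows from Hopf's lemma and comparison with $r^\lambda\sin\lambda\theta$.

Let $N\ge1$. From $J(\bar u)\le J(0)$ and (3.1) we get $|\bar u|+|\bar y|\le CN^{-1}r^{\lambda-1}$. So $\Lambda$ and $T$ can be chosen independently of $N$. We have $|p|\le Cr^\lambda$, and $\Delta(p-Gy_d)=Vp+\bar y\to0$ uniformly away from the origin as $N\to\infty$. Hence $p\to Gy_d$ uniformly.

Since $\beta>\lambda$, there is $\rho_0$ with $\sup_{K_{\rho_0}}|Gy_d|>2T\rho_0^\beta$. For large $N$, Lemma 4.5 then shows that $\bar u$ is singular. Up to a change of sign, $p\ge0$ and $\bar u\ge0$ in $B_{r_0}$, with $r_0$ independent of $N$.

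By (2.3), $\bar y\ge-H\bar u^-\ge-C$. Hence $pf''(\bar y)\ge-C$ throughout $\Omega$. Since $|z_v|\le H|v|$, we obtain $Q(v)\ge(N-C)\|v\|_\Gamma^2$, with $C$ independent of $N$. □

For an L-shaped domain, $\lambda=2/3$, $q_c=7$, and $W=\sqrt2\cos((\theta-3\pi/4)/3)$. At $q=7$, integration gives $I_\omega=39\pi/16+38/5$, so that

$$\kappa=\Big(\frac{\pi}{42I_\omega}\Big)^{1/6}\approx0.412.$$

With $y_d=1$ and $N$ large, Theorems 4.1 and 7.1 give the following behavior for every global solution.

| Power | Size of the control at the corner | Exact order of the control error |
|---|---|---|
| $2<q<7$ | $\sim c\,r^{-1/3}$ | $h^{1/6}$ |
| $q=7$ | $\sim\kappa\,r^{-1/3}\lvert\log r\rvert^{-1/6}$ | $h^{1/6}\lvert\log h\rvert^{-1/6}$ |
| $q=9$ | $\asymp r^{-1/4}$ | $h^{1/4}$ |
| $q=13$ | $\asymp r^{-1/6}$ | $h^{1/3}$ |
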